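\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb S^1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Risk}{\mathcal R_n}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Circular data under informative censoring]{Nonparametric estimation for circular data under informative censoring by randomly rotated windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A direction $X$ is recorded only when it falls in an observed arc, the window. We estimate the density of $X$ when the window may depend on $X$ in an arbitrary, unknown way. We assume that the length of the window is bounded below, and that the window undergoes an independent, unobserved random rotation. For bounded densities of Sobolev smoothness $\beta$, we bound the minimax integrated squared risk from both sides for every bounded rotation density, and we determine its order for every analytic one. When the trigonometric moments of the rotation are nonzero and nonincreasing in modulus, there are three sharp thresholds. The density of $X$ is identifiable if and only if these moments satisfy a quasi-analyticity condition. The risk decays polynomially if and only if the rotation density is analytic. It has the exponent $2\beta/(2\beta+1)$ of uncensored data if and only if the rotation density is entire. For wrapped normal and von Mises rotations we compute the logarithm of the remaining factor to first order. Given an upper bound on $\beta$, one explicit estimator attains these two rates without knowing $\beta$ or the rotation law. For such rotations it loses only a constant factor against uncensored data if the dependence is as smooth as the density.

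\medskip\noindent\textit{Keywords.} Adaptive estimation, Dependent censoring, Directional data, Identifiability, Minimax risk.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Bearings, phases and times of day are points of the unit circle $\T$, and their analysis calls for its own methods (see Mardia \& Jupp (2000)). The instruments that record them often cover only part of the circle: a radar scans a sector, and a sensor is awake for part of the day. The direction $X$ is then recorded if it lies in an arc $[L,U]$, the window. Otherwise only the window is known.

Jammalamadaka \& Mangalam (2009) introduced this scheme as a circular version of middle censoring. Conanec (2025) used it to estimate the density $f$ of $X$. His estimator divides a projection estimator of $\psi=f\sigma$ by the empirical version of $\sigma(x)=\PP(x\in[L,U])$. If $\sigma$ is bounded below, it converges at the rate given by the smoothness of $\psi$. Both works assume that the window is independent of $X$, which is doubtful as soon as the instrument is aimed. Without independence, the recorded directions have subdensity $f(x)\PP(X\in[L,U]\mid X=x)$, and the quotient no longer estimates $f$.

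On the real line, dependent censoring is a long-standing difficulty. Tsiatis (1975) showed that the lifetime distribution is not identifiable without further assumptions. The usual remedy is to model the dependence. Zheng \& Klein (1995) take the copula as known, and Czado \& Van Keilegom (2023) take the copula and both margins to be parametric. Tedesco (2026) and Jimenez \& Laverny (2026) identify flexible Archimedean copulas, using an excluded covariate and conditions on the margins respectively. In sample selection models with an instrument, Arellano \& Bonhomme (2017) and Gautier (2020) obtain identification from analyticity or quasi-analyticity. We know of no minimax result for informative censoring on the circle.

In this work we do not model the dependence. We use instead a feature of the circular scheme: the window is recorded even when $X$ is. An intended window, of length at least $\ell>0$, has an arbitrary joint law with $X$. It may, for instance, be placed so as to hide $X$. The actual window is the intended one turned by an independent and unobserved angle $\xi$, such as a pointing error or a clock error. We ask which laws of $\xi$ allow $f$ to be recovered, and at what cost.

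Put $r=2\beta/(2\beta+1)$, so that $n^{-r}$ is the minimax mean integrated squared error (MISE) for uncensored data over a Sobolev ball of order $\beta$. Write $|\E e^{\ii j\xi}|=e^{-M(j)}$. If $\xi$ has a bounded density and $M$ is finite and nondecreasing, we prove that
\begin{itemize}
\item $f$ is identifiable if and only if $\sum_j M(j)/j^2=\infty$;
\item the minimax MISE decays polynomially if and only if $\liminf M(j)/j>0$;
\item the minimax MISE is $n^{-r+o(1)}$ if and only if $M(j)/j\to\infty$.
\end{itemize}
Thus a wrapped normal or von Mises rotation, of any fixed spread however small, restores the uncensored exponent under every form of dependence. For a wrapped normal rotation with scale $s$, the minimax MISE is
\[
n^{-r}\exp\Big\{\Big(\frac{4r^{3/2}}{s}\log\cot\frac{\ell}{8}+o(1)\Big)\sqrt{\log n}\Big\}.
\]
These statements follow from two-sided bounds that hold for every bounded rotation density and match up to constants for every analytic one. They remain true if the intended windows are chosen after looking at the whole sample.

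For $M(j)/j\to\infty$ we also construct an explicit estimator that uses only $\ell$ and an upper bound on $\beta$. It has MISE $n^{-r+o(1)}$, and MISE $O(n^{-r})$ when the conditional density of $X$ given the intended centre is itself $\beta$-smooth. The rotation is a real assumption: independent censoring by windows with a rough law is not a special case of our model.

Several tools come from elsewhere. The duality between bias--variance bounds and a modulus of continuity goes back to Donoho (1994); see Polyanskiy \& Wu (2019) for functionals of mixtures. Weights whose conditional mean given a latent variable equals one are the bridge functions of proximal causal inference (Cui et al.\ (2024)). Extrapolation by orthogonal polynomials is studied by Demanet \& Townsend (2019) and Batenkov et al.\ (2019), and the stability of analytic continuation is reviewed by Trefethen (2020). The identifiability threshold rests on classical uniqueness theorems in Fourier analysis.

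Section~\ref{sec:model} describes the model and the estimators, and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} works them out for the usual circular laws. All proofs are gathered in Section~\ref{sec:proofs}.

\section{Model and estimators}\label{sec:model}

\subsection{Circular context}
We identify $\T$ with $\mathbb R/2\pi\mathbb Z$. We write $|z|\in[0,\pi]$ for the distance from $z$ to $0$, and $[L,U]$ for the anticlockwise arc from $L$ to $U$. For an integrable function $g$, set
\[
c_j(g)=\int_{\T}g(x)e^{-\ii jx}\dd x,\qquad
\|g\|_{(\beta)}^2=\frac1{2\pi}\sum_{j\in\mathbb Z}(1+|j|)^{2\beta}|c_j(g)|^2 .
\]
The orthogonal projection on the frequencies in $B\subset\mathbb Z$ is $\Pi_B$, and $\|\nu\|$ is the total variation norm of a signed measure $\nu$. For $\beta>0$ and $R\ge1$, let $W(\beta,R)$ be the set of probability densities $f$ with $\|f\|_{(\beta)}\le R$ and $\|f\|_\infty\le R$. Throughout, $r=2\beta/(2\beta+1)$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$.

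\subsection{The informative censoring model}
Fix a known $\ell\in(0,2\pi)$ and put $a=\ell/2$. Let $(X,\Theta^\circ,\Lambda)$ have \emph{any} joint law such that $X$ has a density $f$ and $\ell\le\Lambda<2\pi$. Here $\Theta^\circ\in\T$ is the intended centre of the window and $\Lambda$ is its length. Let $\xi$ be independent of this triplet, with a bounded density $k$. The actual window is given by
\[
\Theta=\Theta^\circ+\xi,\qquad L=\Theta-\Lambda/2,\qquad U=\Theta+\Lambda/2 .
\]
We observe $L$, $U$ and $\Delta=\one\{X\in[L,U]\}$, and we observe $X$ when $\Delta=1$. Neither $\Theta^\circ$ nor $\xi$ is observed. The data are $n$ independent copies of this observation.

Let $\mathcal P(\beta,R)$ be the set of laws of the triplet for which $f\in W(\beta,R)$. The minimax risk is
\[
\Risk=\inf_{\hat f}\ \sup_{\mathcal P(\beta,R)}\E\|\hat f-f\|_2^2 ,
\]
where the estimators may depend on $k$, $\ell$, $\beta$ and $R$.

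Put $M(j)=-\log|c_j(k)|\in[0,\infty]$ for $j\ge0$. We call $k$ \emph{analytic} if $\liminf M(j)/j>0$, and \emph{entire} if $M(j)/j\to\infty$. These conditions say that $k$ extends holomorphically to a strip and to $\mathbb C$ respectively.

\subsection{The estimators}
Define the offsets $Y=\Theta^\circ-X$ and $Z=\Theta-X=Y+\xi$. A \emph{weight} is a real function $w\in\mathbb L^2(\T)$ that vanishes outside $[-a,a]$. Since $\Delta=0$ implies $|Z|>a$, the product $w(Z)t(X)$ can be computed from the data for any function $t$. Moreover
\begin{equation}\label{eq:mean}
\E[w(Z)t(X)]=\E[Kw(Y)\,t(X)],\qquad Kw(y):=\E\,w(y+\xi).
\end{equation}
If $Kw$ is uniformly close to $1$, the right-hand side is close to $\int tf$, whatever the dependence between $X$ and $Y$. For a finite symmetric set $B\subset\mathbb Z$ we therefore set
\[
\hat f^{\,w}_B(x)=\frac1{2\pi}\sum_{j\in B}\Big(\frac1n\sum_{i=1}^n w(Z_i)e^{-\ii jX_i}\Big)e^{\ii jx}.
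\]

There are explicit weights that do not involve $k$. Put
\[
G=2\log\cot\frac a4>0,\qquad \zeta(z)=\frac{2\cos z-1-\cos a}{1-\cos a}.
\]
The function $\zeta$ maps $[-a,a]$ onto $[-1,1]$, and its minimum on $\T$ is $\zeta(\pi)=-\cosh G$. Let $\mathsf T_p$ and $\mathsf U_p$ be the Chebyshev polynomials of the first and second kind. For $m\ge1$, define $w_m$ on $[-a,a]$ by
\[
w_m(z)=\frac{|\zeta'(z)|\sqrt{1-\zeta(z)^2}}{\pi}\sum_{p=0}^{m-1}\mathsf U_p(\zeta(z))\int_{\T}\mathsf U_p(\zeta(y))\dd y ,
\]
and set $w_m=0$ elsewhere.

\begin{lemma}\label{lem:weights}
Let $h_m=Kw_m-1$. There is a constant $C$, depending only on $\ell$, such that $\|w_m\|_\infty\le Ce^{Gm}$ and
\[
c_j(h_m)=0\quad\text{for }|j|<m,\qquad |c_j(h_m)|\le Ce^{Gm-M(|j|)}\quad\text{for }|j|\ge m .
\]
\end{lemma}
See Section~\ref{p:weights} for the proof.

Low frequencies are few, so they can afford weights with less bias and more variance. Let $B_0=\{0\}$ and $B_q=\{j:2^{q-1}\le|j|<2^q\}$ for $q\ge1$. For $N=2^Q$ and $m\ge1$, define
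\begin{equation}\label{eq:graded}
\hat f_{N,m}=\sum_{q=0}^Q\hat f^{\,w_{m(q)}}_{B_q},\qquad
m(q)=m+\Big\lfloor\frac{(Q-q)\log2}{4G}\Big\rfloor .
\end{equation}

\section{Theoretical results}\label{sec:results}

\subsection{The minimax risk}
For $\alpha\in(0,\pi]$ and $\varepsilon\ge0$, define
\[
\Omega_\alpha(\varepsilon)=\inf\big\{\|Kw-1\|_\infty+\varepsilon\|w\|_2:\ w\text{ real},\ w\in\mathbb L^2([-\alpha,\alpha])\big\}.
\]
This is the best compromise between bias and noise that a weight can achieve. The first theorem shows that it also limits every other estimator, including those that use the windows of the censored observations.

\begin{theorem}\label{thm:general}
Let $k$ be any bounded density, and let $a_N=\min(a+\pi/N,\pi)$. For all $n\ge1$,
\begin{align*}
\Risk&\le C\inf_{N\ge1}\Big\{N^{-2\beta}+\Omega_a\big(\sqrt{N/n}\big)^2\Big\},\\
\Risk&\ge c\sup_{N\ge1}\min\Big\{N^{-2\beta},\ \Omega_{a_N}\big(\sqrt{N/n}\big)^2\Big\},
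\end{align*}
where $C$ depends on $R$ and $\|k\|_\infty$, and $c$ depends on $\beta$ and $\ell$. If $k$ is analytic, then $\Risk$ is of the same order as the upper bound.
\end{theorem}
The proof is in Section~\ref{p:general}. To turn these bounds into explicit criteria, we use a regularity condition.

\medskip
\noindent\textit{Assumption} (K): $M$ is finite and nondecreasing.
\medskip

\begin{theorem}\label{thm:thresholds}
Suppose that $k$ is bounded and that Assumption (K) holds.
\begin{enumerate}
\item[(a)] If $\sum_{j\ge1}M(j)/j^2=\infty$, then $\Risk\to0$. Otherwise, two laws in $\mathcal P(\beta,R)$ with different, infinitely differentiable densities $f$ give the same law to the observations.
\item[(b)] $\Risk=O(n^{-c})$ for some $c>0$ if and only if $k$ is analytic.
\item[(c)] $\Risk=n^{-r+o(1)}$ if and only if $k$ is entire.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{p:thresholds}. In case (c), the cost of arbitrary dependence is governed by the number of trigonometric moments of $\xi$ that exceed the noise level.

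\begin{theorem}\label{thm:second}
Suppose that $M(j)/j$ is finite, nondecreasing and tends to infinity. Let $m_n=\#\{j\ge0:|c_j(k)|>n^{-r/2}\}$. Then $m_n\to\infty$, $m_n=o(\log n)$, and
\[
\Risk=n^{-r}\exp\big\{(2rG+o(1))\,m_n\big\}.
\]
\end{theorem}
The proof is in Section~\ref{p:second}.

\subsection{Adaptive estimation procedure}
We now bound the MISE of the explicit estimators \eqref{eq:graded}. We also consider laws for which the dependence is smooth.

\medskip
\noindent\textit{Assumption} (S): $X$ has a conditional density $f(\cdot\mid\Theta^\circ)$ given $\Theta^\circ$, and $\E\|f(\cdot\mid\Theta^\circ)\|_{(\beta)}\le R$.
\medskip

This does not constrain the law of $\Theta^\circ$, and it holds when $f\in W(\beta,R)$ and $X$ is independent of $\Theta^\circ$.

\begin{proposition}\label{prop:explicit}
Suppose that $k$ is entire, and put
\[
D(m)=\sum_{j\ge m}(j-m+1)e^{Gj-M(j)}.
\]
For every law in $\mathcal P(\beta,R)$,
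\[
\E\|\hat f_{N,m}-f\|_2^2\le C\Big(N^{-2\beta}+D(m)^2+\frac{Ne^{2Gm}}n\Big),
\]
where $C$ depends on $R$ and $\ell$. If Assumption (S) also holds, then
\[
\E\|\hat f_{N,1}-f\|_2^2\le C\Big(N^{-2\beta}+\frac Nn\Big),
\]
where $C$ depends on $R$, $\ell$, $\beta$ and $k$.
\end{proposition}
The proof is in Section~\ref{p:explicit}.

The best pair $(N,m)$ depends on $\beta$, on $k$ and on whether (S) holds, so we select it from the data. Fix $\delta\in(0,1)$ and let $n\ge3$. Compute the estimators $\hat f_{N,m}$ from the first $n_1=\lceil n/2\rceil$ observations, for all $N=2^Q\le n$ and $1\le m\le\lceil\log n\rceil$. Put $m_*=\lceil\delta\log n/(4G)\rceil$. Let $\hat f^*$ be the candidate that minimizes the contrast
\[
\gamma_n(t)=\|t\|_2^2-\frac2{n-n_1}\sum_{i>n_1}w_{m_*}(Z_i)\,t(X_i).
\]
This estimator depends only on the data, $\ell$ and $\delta$.

\begin{theorem}\label{thm:adapt}
Suppose that $k$ is entire. For every law in $\mathcal P(\beta,R)$,
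\[
\E\|\hat f^*-f\|_2^2\le2\min_{N,m}\E\|\hat f_{N,m}-f\|_2^2+Cn^{\delta-1},
\]
where $C$ depends on $R$, $\ell$, $\delta$ and $k$. If $2\beta+1\le1/\delta$, the MISE of $\hat f^*$ is therefore at most
\begin{enumerate}
\item[(i)] $n^{-r+o(1)}$, uniformly over $\mathcal P(\beta,R)$;
\item[(ii)] $n^{-r}\exp\{(2rG+o(1))m_n\}$, uniformly over $\mathcal P(\beta,R)$, if $k$ satisfies the conditions of Theorem~\ref{thm:second};
\item[(iii)] $Cn^{-r}$, uniformly over the laws in $\mathcal P(\beta,R)$ that satisfy (S).
\end{enumerate}
Each bound is the minimax rate of its class, to the precision stated.
\end{theorem}
The proof is in Section~\ref{p:adapt}.

\subsection{Two extensions}
The first extension allows the windows to be aimed by an opponent who knows all the directions.

\begin{proposition}\label{prop:adversary}
Let $X_1,\dots,X_n$ be independent with density $f\in W(\beta,R)$. Let $(\Theta_i^\circ,\Lambda_i)_{i\le n}$, with $\ell\le\Lambda_i<2\pi$, have any joint law with $(X_i)_{i\le n}$. Let the $\xi_i$ be independent with density $k$, and independent of all these variables. Then Theorems~\ref{thm:general}, \ref{thm:thresholds} and~\ref{thm:second} hold for the minimax risk of this larger model, with $C$ also depending on $\beta$.
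\end{proposition}

The second extension removes the lower bound on the length when the two endpoints are perturbed separately.

\begin{proposition}\label{prop:endpoints}
Let $(X,L^\circ,U^\circ)$ have any law with $f\in W(\beta,R)$. Put $L=L^\circ+\xi$ and $U=U^\circ+\xi'$, where $\xi$ and $\xi'$ have entire densities and are independent of each other and of the triplet. For every $\eta>0$ there is an estimator, depending only on $\beta$ and $\eta$, whose MISE from $n$ independent observations is $O(n^{-r+\eta})$, uniformly over the law of the triplet.
\end{proposition}
Both propositions are proved in Section~\ref{p:extensions}.

\section{Examples}\label{sec:examples}

Recall that $G=2\log\cot(\ell/8)$. For half-circle windows, $G=2\log(1+\sqrt2)$.

\emph{Wrapped stable rotations.} In the symmetric case, $M(j)=(sj)^p$ with $s>0$ and $0<p\le2$. This family shows three different behaviours.
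\begin{itemize}
\item For $p<1$, the density $f$ is not identifiable. Yet $k$ is infinitely differentiable and positive, so $\PP(\Delta=1\mid X)$ is bounded away from zero. The analogue of the positivity assumption of Conanec (2025) is therefore not enough under dependence.
\item For $p=1$, the wrapped Cauchy law, the risk decays polynomially but is not $n^{-r+o(1)}$. Theorem~\ref{thm:general} gives its order in variational form. We do not evaluate the exponent.
\item For $p>1$, Theorem~\ref{thm:second} applies with $m_n\sim s^{-1}(\frac r2\log n)^{1/p}$.
\end{itemize}

\emph{Wrapped normal rotations.} Here $M(j)=s^2j^2/2$ and $m_n\sim\sqrt{r\log n}/s$. This gives the formula in the introduction.

\emph{Von Mises rotations.} For concentration $\kappa>0$, we have $|c_j(k)|=I_j(\kappa)/I_0(\kappa)$. The Tur\'an inequality $I_j^2\ge I_{j-1}I_{j+1}$ shows that $M$ is convex. As $M(0)=0$, the ratio $M(j)/j$ is nondecreasing. Also $M(j)\sim j\log j$, so for every $\kappa$,
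\[
\Risk=n^{-r}\exp\Big\{(r^2G+o(1))\frac{\log n}{\log\log n}\Big\}.
\]

\emph{The designs of Conanec (2025).} In his Models 1 to 3, the endpoints $L$ and $U$ are independent von Mises variables. By Proposition~\ref{prop:endpoints}, the rate $n^{-r+\eta}$ is still attainable when their mean directions are replaced by arbitrary unknown functions of $X$. His Model 4 has a deterministic window and lies outside our framework.

These are asymptotic statements, and we report no simulations. The factor $e^{2rGm_n}$ can be large at moderate sample sizes when the rotation is small or the windows are short. By Theorem~\ref{thm:second}, no estimator can avoid it in the limit.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{p:weights}
The polynomials $\mathsf U_p$ are orthonormal for the measure $\frac2\pi\sqrt{1-t^2}\dd t$ on $[-1,1]$, and $\zeta$ maps each half of $[-a,a]$ monotonically onto $[-1,1]$. A change of variables gives
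\[
\int_{\T}w_m\,\mathsf U_p(\zeta)=\int_{\T}\mathsf U_p(\zeta)\qquad\text{for }p<m .
\]
These functions span the even trigonometric polynomials of degree less than $m$, and $w_m$ is even. Hence $c_0(w_m)=2\pi$ and $c_j(w_m)=0$ for $0<|j|<m$.

On $[-1,1]$ we have $|\mathsf U_p(t)|\sqrt{1-t^2}\le1$. On $\T$ we have
\[
|\mathsf U_p(\zeta)|\le\mathsf U_p(\cosh G)=\frac{\sinh((p+1)G)}{\sinh G}.
\]
Summing over $p<m$ gives $\|w_m\|_\infty\le Ce^{Gm}$. The claims on $h_m$ follow from $c_j(Kw_m)=c_j(w_m)c_{-j}(k)$. \qed

\subsection{A duality lemma}
\begin{lemma}\label{lem:dual}
For $\alpha\in(0,\pi]$ and $\varepsilon\ge0$,
\[
\Omega_\alpha(\varepsilon)=\max\big\{\nu(\T):\ \|\nu\|\le1,\ \|k*\nu\|_{\mathbb L^2[-\alpha,\alpha]}\le\varepsilon\big\},
\]
the maximum being over real signed measures. The function $\Omega_\alpha(\varepsilon)$ is nonincreasing in $\alpha$, nondecreasing in $\varepsilon$ and continuous at $\varepsilon=0$. It satisfies $\min(1,\varepsilon)\le\Omega_\alpha(\varepsilon)\le1$, and $\Omega_\alpha(\lambda\varepsilon)\le\lambda\Omega_\alpha(\varepsilon)$ for $\lambda\ge1$.
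\end{lemma}
\begin{proof}
The function $Kw$ is continuous, and $\int Kw\dd\nu=\langle w,k*\nu\rangle$. Thus
\[
\Omega_\alpha(\varepsilon)=\inf_w\max_{\|\nu\|\le1}\big\{\nu(\T)-\langle w,k*\nu\rangle+\varepsilon\|w\|_2\big\}.
\]
The expression in braces is convex and continuous in $w$. It is affine and weak-$*$ continuous in $\nu$, which ranges over a weak-$*$ compact convex set. By the minimax theorem of Sion (1958), we may exchange the two operations. The infimum over $w$ is $\nu(\T)$ if $\|k*\nu\|_{\mathbb L^2[-\alpha,\alpha]}\le\varepsilon$, and $-\infty$ otherwise. This proves the formula.

Taking $\nu$ uniform with mass $\min(1,\varepsilon)$ gives the lower bound. The other properties follow directly from the definition of $\Omega_\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{p:general}

\emph{Step 1: upper bound.} For a weight $w$, put
\[
F_w(x)=f(x)\,\E[Kw(Y)-1\mid X=x].
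\]
By \eqref{eq:mean}, $\E\hat f^{\,w}_B=\Pi_B(f+F_w)$. Hence
\begin{equation}\label{eq:bv}
\E\|\hat f^{\,w}_B-\Pi_Bf\|_2^2\le\|\Pi_BF_w\|_2^2+\frac{|B|}{2\pi n}\E\,w(Z)^2,\qquad
\|F_w\|_2\le R\|Kw-1\|_\infty .
\end{equation}
Conditioning on $Y$ gives $\E\,w(Z)^2\le\|k\|_\infty\|w\|_2^2$. For $B=\{|j|<N\}$ we have $\|f-\Pi_Bf\|_2\le RN^{-\beta}$. The MISE of $\hat f^{\,w}_B$ is thus at most
\[
C\Big\{N^{-2\beta}+\big(\|Kw-1\|_\infty+\sqrt{N/n}\,\|w\|_2\big)^2\Big\}.
\]
Take the infimum over $w$ and $N$.

\medskip
\emph{Step 2: lower bound.} Fix $N$, and put $\varepsilon=\sqrt{N/n}$ and $b=\min\{N^{-\beta},\Omega_{a_N}(\varepsilon)\}$. Scaling down the maximizer in Lemma~\ref{lem:dual}, we obtain $\nu$ such that
\begin{equation}\label{eq:nu}
\|\nu\|\le1,\qquad\nu(\T)=b,\qquad\|\varphi\|_{\mathbb L^2[-a_N,a_N]}\le\varepsilon,\quad\text{where }\varphi=k*\nu .
\end{equation}
Let $\mathfrak u$ be the uniform law on $\T$, and let $\mu=\frac12|\nu|+(1-\frac12\|\nu\|)\mathfrak u$. This is a probability measure with $\mu\ge\frac12|\nu|$ and $\mu\ge\frac12\mathfrak u$.

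Divide $\T$ into $N$ arcs $J_i$ of length $2\pi/N$, with midpoints $x_i$. Fix a nonzero smooth function $g$, compactly supported in $(-\pi,\pi)$, with $|g|\le1$ and $\int g=0$. For $0<\eta\le1/4$, let $g_i(x)=\eta g(N(x-x_i))$ on $J_i$, and $g_i=0$ elsewhere. For $\omega\in\{-1,1\}^N$, take $\Lambda=\ell$ and
\[
\PP_\omega(X\in\mathrm dx,\ \Theta^\circ-x_i\in\mathrm dy)=\frac1{2\pi}\big\{\mu(\mathrm dy)+\omega_ig_i(x)\nu(\mathrm dy)\big\}\dd x,\qquad x\in J_i .
\]
The measure in braces is at least $\frac12\mu\ge\frac14\mathfrak u$, and the total mass is $1$. The density of $X$ is
\[
f_\omega=\frac1{2\pi}\Big(1+b\sum_i\omega_ig_i\Big).
\]
The supports of the $g_i$ are disjoint, so $\|\sum_i\omega_ig_i\|_{(p)}\le C\eta N^p$ for each integer $p\ge0$. By H\"older's inequality the same holds for $p=\beta$. As $b\le N^{-\beta}$, we get $f_\omega\in W(\beta,1)$ for $\eta$ small enough.

The pair $(X,\Theta)$ has density
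\[
p_\omega(x,\theta)=\frac1{2\pi}\big\{(k*\mu)(\theta-x_i)+\omega_ig_i(x)\varphi(\theta-x_i)\big\}\ge\frac1{16\pi^2},\qquad x\in J_i .
\]
An uncensored observation has density $p_\omega$ on the band $\mathcal B=\{|\theta-x|\le a\}$. A censored one has density
\[
q_\omega(\theta)=\int_{|\theta-x|>a}p_\omega(x,\theta)\dd x\ge\frac{2\pi-\ell}{16\pi^2}.
\]

Suppose that $\omega$ and $\omega'$ differ only in coordinate $i$. Then
\[
d(x,\theta):=p_\omega(x,\theta)-p_{\omega'}(x,\theta)=\pm\pi^{-1}g_i(x)\varphi(\theta-x_i).
\]
Since $\int g_i=0$, we have $q_\omega(\theta)-q_{\omega'}(\theta)=-\int_{|\theta-x|\le a}d(x,\theta)\dd x$. So the censored part also sees $d$ only on $\mathcal B$. If $(x,\theta)\in\mathcal B$ and $x\in J_i$, then $|\theta-x_i|\le a_N$. By the Cauchy--Schwarz inequality and \eqref{eq:nu}, the $\chi^2$ divergence between the two laws of one observation is at most
\begin{equation}\label{eq:chi}
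C\iint_{\mathcal B}d^2\le\frac{C\eta^2\varepsilon^2}N=\frac{C\eta^2}n .
\end{equation}
The divergence between the laws of the two samples is therefore bounded by a constant. Also $\|f_\omega-f_{\omega'}\|_2^2=cb^2/N$. Assouad's lemma (Tsybakov (2009), Section 2.7.2) gives $\Risk\ge cb^2$.

We record a special case. Take $N=\lceil n^{1/(2\beta+1)}\rceil$ and $\nu=N^{-\beta}\mathfrak u$, which satisfies \eqref{eq:nu} with $b=N^{-\beta}$. Then $X$ is independent of $\Theta^\circ$ under each $\PP_\omega$. Hence
\begin{equation}\label{eq:classical}
\text{the minimax risk is at least }cn^{-r},\text{ even under Assumption (S).}
\end{equation}

\medskip
\emph{Step 3: the balance point.} Let $N_n$ be the least $N\ge1$ such that $\Omega_a(\sqrt{N/n})\ge N^{-\beta}$. Lemma~\ref{lem:dual} gives $N_n\le\lceil n^{1/(2\beta+1)}\rceil$. By monotonicity, each term of the infimum in the upper bound is at least $N_n^{-2\beta}$. The term $N=\max(N_n-1,1)$ is at most $CN_n^{-2\beta}$. Thus
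\begin{equation}\label{eq:balance}
\inf_{N\ge1}\Big\{N^{-2\beta}+\Omega_a\big(\sqrt{N/n}\big)^2\Big\}\asymp N_n^{-2\beta}.
\end{equation}

\medskip
\emph{Step 4: analytic rotations.} Suppose that $k$ is analytic. There are $\tau,A>0$ such that, whenever $\|\nu\|\le1$, the function $\varphi=k*\nu$ is holomorphic in $\{|\operatorname{Im}z|<\tau\}$, with $|\varphi|\le A$ and $|\varphi'|\le A$ there. If $\|\varphi\|_{\mathbb L^2[-a,a]}\le\varepsilon$, the bound on $\varphi'$ gives $|\varphi|\le C\varepsilon^{2/3}$ on $[-a,a]$.

We use the two-constants theorem (Ransford (1995), Section 4.3). It states that a holomorphic function bounded by $A$ in a domain, and by $A'\le A$ on a part $E$ of its boundary, is bounded at $z$ by $A(A'/A)^{H(z)}$, where $H$ is the harmonic measure of $E$. We apply it in the strip modulo $2\pi$, slit along $E=[-a,a]$; the map $z\mapsto e^{\ii z}$ makes this a slit annulus. The function $H$ is continuous and positive on $\T$, so it is bounded below there. Since $\nu(\T)=\int\varphi$, Lemma~\ref{lem:dual} gives $\Omega_a(\varepsilon)\le C\varepsilon^{c_1}$ for some $c_1>0$. By the definition of $N_n$,
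\begin{equation}\label{eq:poly}
N_n\ge c\,n^{c_2}\qquad\text{for some }c_2>0 .
\end{equation}

It remains to replace $a_N$ by $a$ in the lower bound. Let $p\ge1$ be an integer and $0<h\le\min(a,\pi-a)$. On $[a-h,a+h]$, the function $\varphi$ differs by at most $C_ph^p$ from its Taylor polynomial $P$ of degree $p-1$ at $a$. By rescaling and the equivalence of norms in finite dimension,
\[
\|P\|_{\mathbb L^2[a,a+h]}\le C_p\|P\|_{\mathbb L^2[a-h,a]}.
\]
The same argument applies at $-a$, so
\[
\|\varphi\|_{\mathbb L^2[-a-h,a+h]}\le C_p\big(\|\varphi\|_{\mathbb L^2[-a,a]}+h^p\big).
\]
Take $N=N_n$, $h=\pi/N$, $\varepsilon=\sqrt{N/n}$ and $p\ge1/(2c_2)$. By \eqref{eq:poly}, $h^p\le Cn^{-1/2}\le C\varepsilon$. For large $n$, a fixed multiple of the maximizer for $\Omega_a(\varepsilon)$ is therefore admissible for $\Omega_{a_N}(\varepsilon)$. Hence $\Omega_{a_N}(\varepsilon)\ge c\,\Omega_a(\varepsilon)\ge cN_n^{-\beta}$. Step 2 and \eqref{eq:balance} now give
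\begin{equation}\label{eq:order}
\Risk\asymp N_n^{-2\beta}.
\end{equation}
\qed

\subsection{Two bounds on the modulus}
\begin{lemma}\label{lem:modulus}
For all $m\ge1$ and $\varepsilon>0$,
\begin{equation}\label{eq:up}
\Omega_a(\varepsilon)\le Ce^{Gm}\Big(\varepsilon+\sum_{j\ge m}e^{-M(j)}\Big).
\end{equation}
Under Assumption (K), there is $p_0$, depending only on $a$, such that for all even $p\ge p_0$ and all $\varepsilon>0$,
\begin{equation}\label{eq:low}
\Omega_a(\varepsilon)\ge\frac1{10\pi p}\min\big\{\varepsilon e^{Gp},\,e^{-M(p)}\big\}.
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from Lemma~\ref{lem:weights}, on taking $w=w_m$.

For the second, let $\varphi=\mathsf T_p(\zeta)$, a trigonometric polynomial of degree $p$. We have $|\varphi|\le1$ on $[-a,a]$. Since $p$ is even, $\varphi\ge-1$ on $\T$ and $\|\varphi\|_\infty=\varphi(\pi)=\cosh(Gp)$. Bernstein's inequality $\|\varphi'\|_\infty\le p\|\varphi\|_\infty$ shows that $\varphi\ge\frac12\cosh(Gp)$ on an arc of length $1/p$. Hence, for large $p$,
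\[
\int_{\T}\varphi\ge\frac{e^{Gp}}{4p}-2\pi\ge\frac{e^{Gp}}{5p}.
\]
Let $\nu$ have as density the real trigonometric polynomial with coefficients $c_j(\varphi)/c_j(k)$, $|j|\le p$. Then $k*\nu=\varphi$ and $\nu(\T)=\int\varphi$. By (K) and Parseval's identity,
\[
\|\nu\|\le\sqrt{2\pi}\,e^{M(p)}\|\varphi\|_2\le2\pi e^{M(p)+Gp}.
\]
Multiply $\nu$ by $(2\pi)^{-1}\min\{\varepsilon,e^{-M(p)-Gp}\}$ and apply Lemma~\ref{lem:dual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:thresholds}}\label{p:thresholds}
Fix $a'\in(a,\pi)$ and put $G'=2\log\cot(a'/4)>0$. For large $N$ we have $a_N\le a'$, and so $\Omega_{a_N}\ge\Omega_{a'}$.

\medskip
\emph{Part (a), divergent series.} We use Levinson's theorem (see Koosis (1988), Chapter VII.A), in the following form. Suppose that a continuous function $\phi$ on $\T$ has summable Fourier coefficients, vanishes on an arc, and satisfies
\[
\sum_{m\ge1}\frac1{m^2}\log\frac1{\sum_{j\ge m}|c_j(\phi)|}=\infty .
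\]
Then $\phi=0$.

Let $\|\nu\|\le1$, with $k*\nu=0$ almost everywhere on $[-a,a]$. Let $\phi$ be the convolution of $k*\nu$ with a smooth probability density supported in $[-a/2,a/2]$. Then $\phi$ vanishes on an arc, and $\sum_{j\ge m}|c_j(\phi)|\le Ce^{-M(m)}$ by (K). So $\phi=0$, and $\nu(\T)=\int\phi=0$. By Lemma~\ref{lem:dual}, $\Omega_a(\varepsilon)\to\Omega_a(0)=0$ as $\varepsilon\to0$. In the upper bound of Theorem~\ref{thm:general}, let $n\to\infty$ and then $N\to\infty$. This gives $\Risk\to0$.

\medskip
\emph{Part (a), convergent series.} We follow the construction of Ingham (1934). Put $\widetilde M(j)=M(j)+2\log(1+j)$, and $t_p=\min\{j\ge1:\widetilde M(j)\ge p\}$ for $p\ge1$. Then
\[
\sum_{p\ge1}\frac1{t_p}\le\sum_{p\ge1}\sum_{j\ge t_p}\frac1{j^2}\le\sum_{j\ge1}\frac{\widetilde M(j)}{j^2}<\infty .
\]
Choose $p_1$ such that $\sum_{p\ge p_1}e/t_p<\pi-a'$. Let $\varphi$ be the density of $\pi+\sum_{p\ge p_1}S_p$, where the $S_p$ are independent and uniform on $[-e/t_p,e/t_p]$. Then $\varphi$ vanishes on $[-a',a']$, and for $j\ne0$,
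\[
|c_j(\varphi)|\le\prod_{p\ge p_1}\min\Big(1,\frac{t_p}{e|j|}\Big)\le e^{p_1-\widetilde M(|j|)}.
\]
The numbers $c_j(\varphi)/c_j(k)$ are therefore summable. They define a finite real measure $\nu$ with $k*\nu=\varphi$ and $\nu(\T)=1$. Hence $\Omega_{a'}(0)>0$.

Now run Step 2 of Section~\ref{p:general} with $N$ large and with $\varepsilon=0$. We have $b>0$, so the smooth densities $f_\omega$ are distinct. The first inequality in \eqref{eq:chi} shows that they all give the same law to the observations.

\medskip
\emph{Parts (b) and (c), sufficiency.} If $k$ is analytic, \eqref{eq:poly} and \eqref{eq:order} give a polynomial rate. Suppose that $k$ is entire, and let $\eta>0$. Taking $m=\lceil\eta\log(1/\varepsilon)\rceil$ in \eqref{eq:up} gives $\Omega_a(\varepsilon)\le C\varepsilon^{1-G\eta}$ for small $\varepsilon$. The choice $N=\lceil n^{1/(2\beta+1)}\rceil$ then gives $\Risk\le Cn^{-r(1-G\eta)}$. Together with \eqref{eq:classical}, this proves that $\Risk=n^{-r+o(1)}$.

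\medskip
\emph{Parts (b) and (c), necessity.} Suppose that $\liminf M(j)/j<\tau<\infty$. By (K), $M(p)\le\tau p$ for infinitely many even $p$. For such $p$, put
\[
N=\lceil e^{\tau p/\beta}\rceil,\qquad n=\lfloor Ne^{2(\tau+G')p}\rfloor .
\]
Then $\sqrt{N/n}\ge e^{-(\tau+G')p}$. Applying \eqref{eq:low} with $a'$ in place of $a$, we get $\Omega_{a'}(\sqrt{N/n})\ge cp^{-1}e^{-\tau p}$. Theorem~\ref{thm:general} gives $\Risk\ge cp^{-2}e^{-2\tau p}$. Since $\log n=(\tau/\beta+2\tau+2G')p+O(1)$,
\[
\liminf_{n\to\infty}\frac{\log(1/\Risk)}{\log n}\le\frac{2\beta}{2\beta+1+2\beta G'/\tau}<r .
\]
If $k$ is not entire, some finite $\tau$ is allowed, which proves (c). If $k$ is not analytic, we may let $\tau\to0$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:second}}\label{p:second}
The hypotheses imply (K), and $k$ is entire. For $0<\varepsilon<1$, put $j(\varepsilon)=\min\{j:M(j)\ge\log(1/\varepsilon)\}$, so that $m_n=j(n^{-r/2})$. As $\varepsilon\to0$, we have $j(\varepsilon)\to\infty$ and $j(\varepsilon)=o(\log(1/\varepsilon))$. Since $M(j)/j$ is nondecreasing,
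\begin{equation}\label{eq:regular}
j(\varepsilon)\le j(\varepsilon^\lambda)\le\lceil\lambda j(\varepsilon)\rceil\qquad\text{for }\lambda\ge1 .
\end{equation}
For the same reason, $\sum_{j\ge m}e^{-M(j)}\le2e^{-M(m)}$ for large $m$. So \eqref{eq:up} with $m=j(\varepsilon)$ gives $\Omega_a(\varepsilon)\le C\varepsilon e^{Gj(\varepsilon)}$.

For the converse, fix $\eta\in(0,1)$ and let $p$ be the largest even integer not exceeding $(1-\eta)(j(\varepsilon)-1)$. Then $M(p)\le(1-\eta)\log(1/\varepsilon)$. As $p=o(\log(1/\varepsilon))$, we have $e^{-M(p)}\ge\varepsilon^{1-\eta}\ge\varepsilon e^{Gp}$ for small $\varepsilon$. So \eqref{eq:low} gives $\Omega_a(\varepsilon)\ge c\varepsilon e^{Gp}/p$. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:omega}
\Omega_a(\varepsilon)=\varepsilon\exp\{(G+o(1))j(\varepsilon)\}\qquad(\varepsilon\to0).
\end{equation}

Put $\varepsilon_n=\sqrt{N_n/n}$, which tends to $0$. For large $n$, the minimality of $N_n$ and Lemma~\ref{lem:dual} give
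\[
N_n^{-\beta}\le\Omega_a(\varepsilon_n)\le\sqrt2\,(N_n-1)^{-\beta}.
\]
With \eqref{eq:omega}, this reads
\[
N_n^{-(2\beta+1)}=n^{-1}\exp\{(2G+o(1))j(\varepsilon_n)\}.
\]
Since $j(\varepsilon_n)=o(\log n)$, it follows that $\varepsilon_n=n^{-r/2+o(1)}$. By \eqref{eq:regular}, $j(\varepsilon_n)\sim m_n$. Raise the last display to the power $r$ and use \eqref{eq:order}. \qed

\subsection{Proof of Proposition~\ref{prop:explicit}}\label{p:explicit}
We apply \eqref{eq:bv} to each block. The frequencies $|j|\ge N$ contribute at most $R^2N^{-2\beta}$. We have $|B_q|=2^q$ and $e^{2Gm(q)}\le e^{2Gm}2^{(Q-q)/2}$. By Lemma~\ref{lem:weights}, the variance terms sum to at most
\[
\frac{Ce^{2Gm}}n\sum_{q=0}^Q2^q2^{(Q-q)/2}\le\frac{CNe^{2Gm}}n .
\]
The same lemma gives $\|h_p\|_\infty\le C\sum_{j\ge p}e^{Gj-M(j)}$. Each integer $p\ge m$ equals $m(q)$ for at most $1+4G/\log2$ values of $q$. The squared biases therefore sum to at most
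\[
C\sum_{p\ge m}\|h_p\|_\infty^2\le C\Big(\sum_{p\ge m}\|h_p\|_\infty\Big)^2\le CD(m)^2 .
\]
This proves the first bound.

Under (S), we have
\[
F_{w_p}(x)=\E\big[f(x\mid\Theta^\circ)\,h_p(\Theta^\circ-x)\big].
\]
The inequality $1+|j+j'|\le(1+|j|)(1+|j'|)$ and Young's inequality give
\[
\|gh\|_{(\beta)}\le\|g\|_{(\beta)}\,\frac1{2\pi}\sum_j(1+|j|)^\beta|c_j(h)|
\]
for any functions $g$ and $h$. As $k$ is entire, Lemma~\ref{lem:weights} shows that for every $A>0$,
\[
\|F_{w_p}\|_{(\beta)}\le CRe^{Gp}\sum_{j\ge p}(1+j)^\beta e^{-M(j)}\le C_Ae^{-Ap}.
\]
Take $m=1$, so that $m(q)\ge(Q-q)\log2/(4G)$, and take $A=2G(2\beta+1)$. The squared bias of block $q$ is then at most
\[
C2^{-2\beta q}\,2^{-(2\beta+1)(Q-q)}=CN^{-2\beta}2^{-(Q-q)}.
\]
Summing over $q$ proves the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{p:adapt}
For a real function $t\in\mathbb L^2(\T)$, put
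\[
\rho_n(t)=\frac1{n-n_1}\sum_{i>n_1}w_{m_*}(Z_i)t(X_i)-\langle f,t\rangle .
\]
Then $\gamma_n(t)=\|t-f\|_2^2-\|f\|_2^2-2\rho_n(t)$. Fix a pair $(N,m)$ and let $t_0=\hat f_{N,m}$. Let $S$ be the maximum of $|\rho_n(t-t_0)|/\|t-t_0\|_2$ over the candidates $t\ne t_0$, with $S=0$ if there are none. Since $\gamma_n(\hat f^*)\le\gamma_n(t_0)$,
\[
\|\hat f^*-f\|_2^2-\|t_0-f\|_2^2\le2S\big(\|\hat f^*-f\|_2+\|t_0-f\|_2\big).
\]
Hence $\|\hat f^*-f\|_2\le\|t_0-f\|_2+2S$.

For a fixed $t$ with $\|t\|_2=1$, identity \eqref{eq:mean} gives
\[
\E\rho_n(t)^2\le R^2\|h_{m_*}\|_\infty^2+\frac{R\|w_{m_*}\|_\infty^2}{n-n_1}\le Cn^{\delta/2-1}.
\]
Here we used $e^{2Gm_*}\le Cn^{\delta/2}$, and the bound $\|h_{m_*}\|_\infty\le C/n$, which holds because $k$ is entire. There are $O(\log^2n)$ candidates, and they are independent of the second half of the sample. Bounding the maximum by a sum gives $\E S^2\le Cn^{\delta-1}$. The oracle inequality follows.

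If $2\beta+1\le1/\delta$, then $n^{\delta-1}\le n^{-r}$. For a given $m$, let $N$ be a power of two within a factor two of $(ne^{-2Gm})^{1/(2\beta+1)}$. For the values of $m$ below and large $n$, the pair $(N,m)$ is a candidate. Proposition~\ref{prop:explicit} bounds its MISE by
\[
C\big\{n^{-r}e^{2rGm}+D(m)^2\big\}.
\]

For (i), take $m=\lceil\eta\log n\rceil$ with $\eta>0$ small. Then $D(m)\le C/n$, and $\eta$ is arbitrary.

For (ii), take $m=\lceil(1+\eta)m_n\rceil$. Since $M(j)\ge jM(m)/m$ for $j\ge m$, we have $D(m)\le Ce^{Gm-M(m)}$ for large $n$. Moreover $M(m)\ge(1+\eta)\frac r2\log n$ and $m=o(\log n)$. Hence $D(m)^2\le n^{-r(1+\eta)+o(1)}$, which is negligible. Again $\eta$ is arbitrary.

For (iii), take $m=1$ and use the second bound of Proposition~\ref{prop:explicit}.

The matching lower bounds are \eqref{eq:classical} for (i) and (iii), and Theorem~\ref{thm:second} for (ii). \qed

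\subsection{Proofs of Propositions~\ref{prop:adversary} and~\ref{prop:endpoints}}\label{p:extensions}

\emph{Proposition~\ref{prop:adversary}.} The lower bounds carry over because the model is larger. The upper bounds in the three theorems were all deduced from the upper bound of Theorem~\ref{thm:general}, so it suffices to extend that bound. By Step 3 of its proof, we may assume $N\le n^{1/(2\beta+1)}$. Let $B=\{|j|<N\}$, and write
\[
w(Z_i)=1+\{Kw(Y_i)-1\}+\{w(Z_i)-Kw(Y_i)\}.
\]
This splits $\hat f^{\,w}_B-\Pi_Bf$ into three terms $A_1+A_2+A_3$.

The term $A_1$ is the error of the projection estimator computed from the complete sample. So $\E\|A_1\|_2^2\le N/n\le\Omega_a(\sqrt{N/n})^2$.

Given all the $X_i$ and $\Theta_i^\circ$, the summands of $A_3$ are independent and centred. So $\E\|A_3\|_2^2\le\|k\|_\infty\|w\|_2^2N/n$.

By duality and the Cauchy--Schwarz inequality, $\|A_2\|_2^2\le\|Kw-1\|_\infty^2\,\lambda_n$, where
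\[
\lambda_n=\sup\Big\{\frac1n\sum_{i=1}^n|t(X_i)|^2:\ t=\Pi_Bt,\ \|t\|_2=1\Big\}.
\]
This is the largest eigenvalue of a sum of $n$ independent positive semidefinite matrices of size $2N-1$. Each has norm at most $N/n$, and the expectation of the sum has norm at most $\|f\|_\infty\le R$. The matrix Chernoff inequality (Tropp (2015), Theorem 5.1.1) gives
\[
\E\lambda_n\le(e-1)R+\frac Nn\log(2N)\le C .
\]
We conclude as in Step 1 of Section~\ref{p:general}. \qed

\medskip
\emph{Proposition~\ref{prop:endpoints}.} Use the weights $w_m$ with $a=\pi/2$, and replace $w(Z)$ in $\hat f^{\,w}_B$ by
\[
V=w_m(L-X+\pi/2)\,w_m(U-X-\pi/2).
\]
If $V\ne0$, then $X-L$ and $U-X$ both lie in $[0,\pi]$. This implies $X\in[L,U]$ almost surely, so the estimator can be computed from the data.

Given $(X,L^\circ,U^\circ)$, the two factors of $V$ are independent. By Lemma~\ref{lem:weights}, the conditional mean of each is within $C_Ae^{-Am}$ of $1$, for every $A>0$. The same is then true of $V$. Also $V^2\le Ce^{4Gm}$. Take $m=\lceil\eta\log n/(4G)\rceil$, $N=\lceil n^{1/(2\beta+1)}\rceil$ and $B=\{|j|<N\}$. As in \eqref{eq:bv}, the MISE is at most
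\[
C\big(N^{-2\beta}+n^{-1}+Nn^{\eta-1}\big)\le Cn^{-r+\eta}.
\]
\qed

\section*{Bibliography}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arellano, M., \& Bonhomme, S. (2017). Quantile selection models with an application to understanding changes in wage inequality. \emph{Econometrica}, 85, 1--28.

Batenkov, D., Demanet, L., \& Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. \emph{Inverse Problems}, 35, 015011.

Conanec, N. (2025). Nonparametric estimation for censored circular data. arXiv:2508.06150.

Cui, Y., Pu, H., Shi, X., Miao, W., \& Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{J. Amer. Statist. Assoc.}, 119, 1348--1359.

Czado, C., \& Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. \emph{Biometrika}, 110, 721--738.

Demanet, L., \& Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.}, 19, 297--331.

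Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22, 238--270.

Gautier, E. (2020). Relaxing monotonicity in endogenous selection models and application to surveys. arXiv:2006.10997.

Ingham, A. E. (1934). A note on Fourier transforms. \emph{J. London Math. Soc.}, 9, 29--32.

Jammalamadaka, S. R., \& Mangalam, V. (2009). A general censoring scheme for circular data. \emph{Stat. Methodol.}, 6, 280--289.

Jimenez, S., \& Laverny, O. (2026). Identifiability of Archimedean copulas under dependent censoring: bounded radial laws and finite atomic estimation. arXiv:2612.26717.

Koosis, P. (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.

Mardia, K. V., \& Jupp, P. E. (2000). \emph{Directional Statistics}. Wiley.

Polyanskiy, Y., \& Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

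Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.}, 8, 171--176.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numer. Math.}, 60, 901--915.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 1--230.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA}, 72, 20--22.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Zheng, M., \& Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika}, 82, 127--138.

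\endgroup
\end{document}
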